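# Sharp Limits on the Smoothness of Kernel Convolutions of Order Based Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel convolutions of the order based dependent Dirichlet process were proposed by Das and Bhattacharya (2014) as space-time models whose correlations vanish at large lags. Their mean square differentiability was established only on sets where the ordering does not change. We determine how much can be gained by redesigning the model. For a fixed mass parameter $\alpha$, we allow every random ordering independent of the sticks and atoms, and every kernel with finite positive variance.

We prove that one minus the correlation induced by the ordering satisfies the triangle inequality along chains of any length, up to the factor $\alpha+1$, and that this factor is optimal. Consequently, mean square differentiability along a segment forces the orderings at its ends to coincide almost surely. We also show that an ordering which decorrelates leaves a rough component at every finer scale, whatever the kernel.

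These bounds, with a matching construction, settle how well the model can imitate the standard covariance families. Require the ordering correlation to be at most $1/2$ beyond distance $\ell$, and put $\Lambda=(\alpha+1)\ell$. For $\ell$ above a constant depending on $\nu$ and $d$, the best uniform error for the unit-scale Matérn correlation of smoothness $\nu$ on $\mathbb R^d$ is zero if $\nu\le1/2$, and has exact order $\Lambda^{-2\nu/(2\nu-1)}$ if $\nu>1/2$. For the squared exponential correlation, with $d\le 2$ and large $\ell$, the exact order is $1/(\Lambda\sqrt{\log\Lambda})$.

## 1 Introduction

Two features of a spatial correlation function receive particular attention in modeling. Its decay at large lags determines how far dependence extends. Its behaviour at small lags, or equivalently at high frequencies, governs interpolation (Stein, 1999). In Gaussian process models the two can be chosen separately, for instance through the Matérn family. One would like the same freedom in nonparametric models.

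Griffin and Steel (2006), abbreviated GS, introduced the order based dependent Dirichlet process (ODDP). All sites share one collection of sticks and atoms, and each site uses them in its own order. Das and Bhattacharya (2014), abbreviated DB, integrate a kernel against this process to obtain a nonstationary random field. The correlation of the field is the product of a kernel factor and an ordering factor. The ordering factor guarantees decay at large lags for every kernel, which is a principal motivation for the model.

The small-lag theory is less complete. In their Section 4, DB obtain mean square differentiability in the interior of a set on which the entire ordering is constant, and discontinuities on the boundaries of such sets. This leaves open how rough the field must be. Their ordering comes from distances to Poisson points, and another mechanism might decorrelate through many changes whose total effect on the small-lag variance is negligible. Alternatively, a carefully chosen kernel might compensate for the changes.

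We show that neither is possible, and we measure the obstruction. For orderings independent of the sticks and atoms, the ordering correlation $\rho$ always satisfies

$$
1-\rho(x_0,x_n)\le(\alpha+1)\sum_{j=1}^n\{1-\rho(x_{j-1},x_j)\},
$$

and no smaller constant is valid. A second inequality shows that the roughness survives linear smoothing at every scale. It implies that a stationary convolution whose ordering correlation falls to $1/2$ within distance $\ell$ has spectral mass at least $c/\{(\alpha+1)\ell W\}$ beyond each frequency $W\ge1/\ell$. We then construct orderings and kernels that attain, up to constants and for large $\ell$, the resulting limit on the approximation of Matérn correlations.

Section 2 reviews related results, and Section 3 defines the class of models. Section 4 presents the chain inequality, and Section 5 the bound at all scales. The optimal approximation rates are in Section 6, and Section 7 concludes. All proofs are in the supplement, whose section numbers begin with "S-".

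## 2 Overview of related results

### 2.1 Dependent stick-breaking processes

The closest earlier result is the calculation by GS for the Poisson distance ordering on the line. With intensity $\lambda$ and $u=2\lambda|h|/(\alpha+1)$, their correlation is

$$
\rho(h)=\frac{\alpha+1}{\alpha+2}(1+u)e^{-u}+\frac1{\alpha+2}e^{-u}. \tag{2.1}
$$

As they observe, this mixes a Matérn correlation of smoothness $3/2$ with an exponential one. Our results show that a rough component of order $1/(\alpha+1)$, visible in (2.1), is present for every ordering that decorrelates.

Other constructions select a subsequence of the sticks at each site. They include the Dirichlet process regression smoother of Griffin and Steel (2010), designed to give control over smoothness, the local Dirichlet process of Chung and Dunson (2011), and the thinned processes of D'Angelo et al. (2025). These papers compute correlations for their own mechanisms, which are covered by Definition 1 below. We know of no earlier quantitative smoothness bound valid for all mechanisms.

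Processes whose individual sticks vary with the site lie outside our class. They can have continuous realizations; see Iturriaga et al. (2024).

### 2.2 Indicator and mosaic fields

Variograms of indicator fields satisfy a triangle inequality due to Shepp and Matheron, which rules out nontrivial mean square differentiability. See Torquato (2006) for the history, Emery (2010) for mosaics, and Emery et al. (2026) for recent characterizations. In the frequency domain, Kolountzakis and Wolff (1999) showed that the indicator of a set of finite positive measure has Fourier energy at least of order $1/W$ beyond a large frequency $W$.

These results are the models for our lower bounds. They do not apply directly, because an indicator can only jump by one, whereas reordering can change the weights by arbitrarily small amounts. Our task is to show that many small changes cannot avoid the obstruction.

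## 3 Kernel convolution with an arbitrary ordering

### 3.1 Ordering mechanisms

Fix $\alpha>0$. To each label $k$ in a countably infinite set attach $V_k\sim Beta(1,\alpha)$ and $\theta_k\sim G_0$, all independently.

**Definition 1.** An *ordering mechanism* assigns to each $x\in\mathbb R^d$ a random infinite sequence $\boldsymbol\pi(x)$ of distinct labels. The family $\{\boldsymbol\pi(x)\}$ is independent of $\{(V_k,\theta_k)\}$.

A label may be absent from a sequence, as in the temporal constructions of GS and DB. No stationarity is required. Deterministic orderings are allowed, so our lower bounds also hold conditionally on the orderings.

If $k$ is present at $x$, let $A_k(x)$ be the set of labels preceding it, and put

$$
w_k(x)=V_k\prod_{l\in A_k(x)}(1-V_l).
$$

If $k$ is absent, put $w_k(x)=0$. Then $G_x=\sum_kw_k(x)\delta_{\theta_k}$ is a Dirichlet process at every site.

### 3.2 The convolution and its correlation

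Throughout, a kernel is a real function $K$ with $0<\operatorname{Var}_{G_0}K(x,\theta)<\infty$ for every $x$. The field of interest is

$$
f(x)=\int K(x,\theta)\,dG_x(\theta)=\sum_kw_k(x)K(x,\theta_k).
$$

Let $\xi(x,\cdot)$ be $K(x,\cdot)$ standardized to mean zero and variance one under $G_0$. The standardized version of $f$ is

$$
Z(x)=\sqrt{\alpha+1}\sum_kw_k(x)\xi(x,\theta_k).
$$

We use the constants

$$
a=\frac{\alpha}{\alpha+1},\qquad b=\frac{\alpha}{\alpha+2},\qquad v=1-2a+b=\frac{1-b}{\alpha+1},
$$

which equal $E(1-V_k)$, $E(1-V_k)^2$ and $EV_k^2$. As in GS and Section 3.2 of DB, independence gives

$$
r(x,y):=\operatorname{Corr}(f(x),f(y))=\kappa(x,y)\rho(x,y), \tag{3.1}
$$

where $\kappa(x,y)=E_{G_0}\xi(x,\theta)\xi(y,\theta)$ and

$$
\begin{aligned}
\rho(x,y)&=(\alpha+1)\sum_kEw_k(x)w_k(y)\\
&=(1-b)E\sum_k b^{\#(A_k(x)\cap A_k(y))}a^{\#(A_k(x)\triangle A_k(y))}.
\end{aligned} \tag{3.2}
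$$

The last sum is over labels present at both sites. We call $\rho$ the *ordering correlation*. It satisfies $|r|\le\rho\le1$.

Priors on parameters of the ordering, such as a Poisson intensity, are included in Definition 1. The mass $\alpha$ and the kernel are held fixed, as in the correlation formula of DB.

## 4 Mean square smoothness

Our first result limits the decorrelation that can be accumulated through small steps. It is proved in Section S-1.

**Theorem 2.** *For every ordering mechanism, every kernel and all sites $x_0,\dots,x_n$,*

$$
1-\rho(x_0,x_n)\le(\alpha+1)\sum_{j=1}^n\{1-\rho(x_{j-1},x_j)\}\le(\alpha+1)\sum_{j=1}^n\{1-r(x_{j-1},x_j)\}. \tag{4.1}
$$

For general correlation functions, the best constant in the first inequality is $n$. A constant independent of $n$ has the following consequence, proved in Section S-2.

**Corollary 3.** *Suppose that at every point $z$ of the segment joining $x$ and $y$,*

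$$
E\{f(z')-f(z)\}^2=o(\|z'-z\|)
$$

*as $z'\to z$ along the segment. Then $\boldsymbol\pi(x)=\boldsymbol\pi(y)$ almost surely. In particular, this holds if $f$ is mean square differentiable along the segment.*

Thus the restriction to sets of constant ordering in the differentiability theorem of DB is necessary, for every mechanism and kernel. DB also suggest obtaining smoothness in time by letting the ordering depend on space alone. Corollary 3 shows that mean square differentiability in time can be obtained in no other way. All temporal decay must then come from the kernel.

Now let $\rho$ be stationary on the line, and define its slope at the origin by

$$
s=\limsup_{t\downarrow0}\frac{1-\rho(t)}t.
$$

Taking equally spaced sites in (4.1) and letting $n\to\infty$ gives, when $s<\infty$,

$$
\rho(t)\ge\{1-(\alpha+1)s|t|\}_+. \tag{4.2}
$$

The example in Section S-3 approaches equality at all lags simultaneously.

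**Theorem 4.** *For every $\alpha>0$ and $\varepsilon>0$, there is an ordering mechanism on $\mathbb R$ with stationary correlation such that*

$$
s\le\frac{1+\varepsilon}{\alpha+1},\qquad \rho(t)\le(1-|t|)_++\varepsilon\quad\text{for all }t.
$$

*Hence $\alpha+1$ is the best constant in (4.2) and in the first inequality of (4.1).*

## 5 Roughness at all scales

First differences have variance of order $\|h\|^2$ for every nonconstant differentiable stationary field, so they do not distinguish higher degrees of smoothness. For that purpose we consider the residual left by a linear smoother. The next theorem, proved in Section S-4, requires only that the coefficients of the smoother change slowly.

**Theorem 5.** *Let $0<\eta<1$, and let $x_0,\dots,x_n$ and $y_1,y_2,\dots$ be sites. Put $\widehat Z_j=\sum_it_{ji}Z(y_i)$, where the coefficients are deterministic, $\sum_i|t_{ji}|<\infty$, and*

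$$
\sum_i|t_{ji}-t_{j-1,i}|\le\eta/2,\qquad j=1,\dots,n.
$$

*Then, for every ordering mechanism and every kernel,*

$$
\sum_{j=0}^nE\{Z(x_j)-\widehat Z_j\}^2\ge\frac{\eta^2}{64(\alpha+1)}\{1-\rho(x_0,x_n)-2\eta\}. \tag{5.1}
$$

The proof represents the covariance through bounded functions that drop to zero when certain randomly marked labels are overtaken. This converts many small changes into a few large jumps, which a slowly varying smoother cannot follow.

For a stationary correlation $r_0$, write

$$
\|r-r_0\|_\infty=\sup_{x,y}|r(x,y)-r_0(x-y)|.
$$

Applying (5.1) to a low-pass filter gives the following bound; see Section S-5.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\rho(x,y)\le1/2$ for some pair with $\|x-y\|\le\ell$. Let $r_0(h)=\int e^{i\omega'h}F(d\omega)$ be any continuous stationary correlation. Then, for every kernel and every $W\ge1/\ell$,*

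$$
\|r-r_0\|_\infty+F(\|\omega\|>W)\ge\frac{c_0}{(\alpha+1)\ell W}. \tag{5.2}
$$

If $r$ is itself continuous and stationary, taking $r_0=r$ bounds its spectral tail from below. The bound holds at every frequency above $1/\ell$, so the roughness cannot be confined to arbitrarily fine scales.

## 6 Optimal approximation of standard correlation functions

A constant ordering gives $\rho\equiv1$. The model is then an ordinary Dirichlet process convolution, and its correlation is just that of the kernel. The question of interest is what can be achieved while the ordering supplies decay, as it does in DB.

**Definition 7.** An ordering mechanism has *range at most $\ell$* if $\rho(x,y)\le1/2$ whenever $\|x-y\|\ge\ell$. Let

$$
\mathcal E(r_0;\alpha,\ell)=\inf\|r-r_0\|_\infty,
$$

where the infimum is over all such mechanisms, all base measures and all kernels. Put $\Lambda=(\alpha+1)\ell$.

The targets below have unit scale. Thus $\ell$ measures the range of the ordering relative to that of the target.

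### 6.1 The Matérn family

Let $M_\nu$ be the correlation on $\mathbb R^d$ with spectral density proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$. The following result is proved in Section S-6.

**Theorem 8.** *For every $d\ge1$ and $\nu>0$ there are positive constants $c,C,\ell_0$, depending only on $d$ and $\nu$, such that the following hold for all $\alpha>0$ and $\ell\ge\ell_0$.*

1. *If $\nu\le1/2$, a model whose ordering has range at most $\ell$ has correlation exactly $M_\nu$.*
2. *If $\nu>1/2$, then*

$$
c\Lambda^{-2\nu/(2\nu-1)}\le\mathcal E(M_\nu;\alpha,\ell)\le C\Lambda^{-2\nu/(2\nu-1)}.
$$

*Part 1 and the upper bound are attained with a bounded kernel that is infinitely differentiable in $x$, and a continuous isotropic ordering correlation that vanishes at infinity.*

For example, the exponents for $\nu=1$, $3/2$ and $5/2$ are $2$, $3/2$ and $5/4$. They do not depend on the dimension, and nonstationarity does not improve them.

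The construction projects the sites onto a plane with a Gaussian random matrix and applies the Poisson ordering there. Random projection is borrowed from the turning bands method of Matheron (1973). The kernel is a random cosine, as in Shinozuka (1971). Its frequency distribution is chosen to compensate for the ordering up to frequencies of order $\Lambda^{1/(2\nu-1)}$.

### 6.2 The squared exponential correlation

For $r_G(h)=e^{-\|h\|^2/2}$ a logarithmic factor appears. The proof is in Section S-7.

**Theorem 9.** *There are positive constants $c,C,\ell_0$, depending only on $d$, such that for all $\alpha>0$ and $\ell\ge\ell_0$,*

$$
\mathcal E(r_G;\alpha,\ell)\ge\frac{c}{\Lambda\sqrt{\log\Lambda}}.
$$

*If $d\le2$, then also $\mathcal E(r_G;\alpha,\ell)\le C/(\Lambda\sqrt{\log\Lambda})$.*

In the plane, the upper bound uses the Poisson distance ordering of GS and DB itself. For this target, no other mechanism improves on theirs by more than a constant factor.

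## 7 Summary and conclusion

Decorrelation by reordering has an unavoidable cost in smoothness. For orderings independent of the sticks and atoms, we have found the sharp constant in this trade-off at the origin and shown that the cost is present at every scale below the range. For sufficiently large range, we have determined the optimal order of approximation of Matérn correlations in every dimension, and of the squared exponential correlation in dimensions one and two.

These results bear on the choice of $\alpha$. If $\nu>1/2$ and $\ell\ge\ell_0$, matching $M_\nu$ within a small error $\varepsilon$ requires $(\alpha+1)\ell$ to be at least of order $\varepsilon^{-(1-1/(2\nu))}$, and this order suffices. Our statements concern the prior correlation for fixed $\alpha$ and kernel, and make no claim about posterior convergence.

---

# Supplementary Material

## S-1 Proof of Theorem 2

By (3.2),

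$$
1-\rho(x,y)=\frac{\alpha+1}2\sum_kE\{w_k(x)-w_k(y)\}^2.
$$

We square the weights, as in the classical Mazur map from $L^2$ to $L^1$, and define the pseudometric

$$
\delta(x,y)=\frac{\alpha+1}2\sum_kE|w_k(x)^2-w_k(y)^2|.
$$

**Lemma 10.** *For all $x,y$,*

$$
1-\rho(x,y)\le\delta(x,y)\le(\alpha+1)\{1-\rho(x,y)\}.
$$

*Proof.* The first inequality follows from $(u-u')^2\le|u^2-u'^2|$ for $u,u'\ge0$.

For the second, condition on the orderings and compare the two sums term by term. If $k$ is absent at one or both sites, the two terms are equal. Otherwise,

$$
w_k(x)=HX_m,\qquad w_k(y)=HY_l. \tag{S-1.1}
$$

Here $H$ is $V_k$ times the factors of the common predecessors. The variables $X_m$ and $Y_l$ are the products over the remaining $m$ predecessors at $x$ and $l$ predecessors at $y$. These three variables are independent. It therefore suffices to prove that

$$
D(m,l):=(\alpha+1)E(X_m-Y_l)^2-E|X_m^2-Y_l^2|\ge0.
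$$

We have $D(0,0)=0$. For $m\ge1$,

$$
\begin{aligned}
D(m,0)&=(\alpha+1)(1-2a^m+b^m)-(1-b^m)\\
&=\alpha(1-2a^{m-1}+b^{m-1})=\alpha E(1-X_{m-1})^2\ge0.
\end{aligned}
$$

By symmetry, $D(0,l)\ge0$.

Now let $m,l\ge1$. Both $-\log X_m$ and $-\log Y_l$ are sums of independent exponential variables of rate $\alpha$. Let $T$ be the minimum of their first summands. It is exponential of rate $2\alpha$, so $Ee^{-2T}=a$.

By lack of memory, $e^T(X_m,Y_l)$ is independent of $T$. Its law is the equal mixture of the laws of $(X_{m-1},Y_l)$ and $(X_m,Y_{l-1})$. Both functions in the definition of $D$ are homogeneous of degree two. Hence

$$
D(m,l)=\frac a2\{D(m-1,l)+D(m,l-1)\},
$$

and induction on $m+l$ proves the lemma. ∎

The first inequality in (4.1) follows from Lemma 10 and the triangle inequality for $\delta$. The second follows from $r\le\rho$. ∎

## S-2 Proof of Corollary 3

Let $\sigma$ and $\sigma'$ be the standard deviations of $f(z)$ and $f(z')$. With $r$ and $\rho$ evaluated at $(z,z')$,

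$$
E\{f(z')-f(z)\}^2\ge\sigma^2+\sigma'^2-2r\sigma\sigma'\ge\sigma^2(1-r^2)\ge\sigma^2(1-\rho).
$$

Since $\sigma>0$, Lemma 10 gives $\delta(z,z')=o(\|z'-z\|)$. By the triangle inequality, the function $t\mapsto\delta(x,x+t(y-x))$ has derivative zero everywhere on $[0,1]$. Thus $\delta(x,y)=0$.

It follows that $w_k(x)=w_k(y)$ almost surely for all $k$. Given the orderings, this requires the same labels to be present at both sites, and $m=l=0$ in (S-1.1) for each of them. The orderings therefore coincide almost surely. ∎

## S-3 Proof of Theorem 4

For two deterministic orderings, call the value of $1-\rho$ given by (3.2) the *cost* of passing between them. Exchanging positions $i$ and $i+1$ affects only two terms of (3.2). Its cost is

$$
(1-b)(b^{i-1}+b^i-2ab^{i-1})=(1-b)vb^{i-1}.
$$

Take $\mathbb Z$ as the label set, fix $N\ge1$, and put $\sigma_j=(jN+1,jN+2,\dots)$ for $j\in\mathbb Z$. By (3.2), the correlation between $\sigma_j$ and $\sigma_{j'}$ is $a^{N|j-j'|}$.

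We pass from $\sigma_j$ to $\sigma_{j+1}$ in two stages. First, for $p=N,N-1,\dots,1$, move the label in position $p$ to position $p+N$ by adjacent exchanges. The pair of positions $(i,i+1)$ is used at most $i$ times. The total cost of these exchanges is therefore at most

$$
(1-b)v\sum_{i\ge1}ib^{i-1}=\frac v{1-b}=\frac1{\alpha+1}.
$$

Second, delete the $N$ labels just moved. This leaves the first $N$ positions unchanged, so it costs at most $b^N$.

Fix $0<\eta<1$. Let $\sigma(t)=\sigma_j$ on $[j,j+1-\eta]$. Perform the $N^2+1$ steps above at distinct times in $(j+1-\eta,j+1)$, using the same offsets for every $j$. Set $\boldsymbol\pi(t)=\sigma(t+U)$, with $U$ uniform on $(0,1)$. A unit shift of $\sigma(\cdot)$ only renames the labels, so the resulting correlation is stationary.

For small $t>0$, the interval $(U,U+t)$ contains at most one step, and contains a step with any given offset with probability $t$. Thus

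$$
s\le\frac1{\alpha+1}+b^N.
$$

For arbitrary $t$, the points $U$ and $U+t$ lie in the same interval $[j,j+1)$ with probability $(1-|t|)_+$. The probability that either lies in a transition interval is at most $2\eta$. If neither event occurs, their orderings have correlation at most $a^N$. Therefore

$$
\rho(t)\le(1-|t|)_++2\eta+a^N.
$$

Choose $\eta$ small and $N$ large to obtain the two stated bounds.

If (4.2) held with a constant $C$ in place of $\alpha+1$, taking $t=1$ would give $1-\varepsilon\le C(1+\varepsilon)/(\alpha+1)$ for every $\varepsilon>0$. Hence $C\ge\alpha+1$. The same applies to (4.1), which implies (4.2) with the same constant. ∎

## S-4 Proof of Theorem 5

Put $\beta_k(x)=b^{\#A_k(x)/2}$ if $k$ is present at $x$, and $\beta_k(x)=0$ otherwise. Given the orderings, $w_k(x)^2$ has mean $v\beta_k(x)^2$.

Call $k$ *heavy* for $(x,y)$ if $\max\{\beta_k(x),\beta_k(y)\}>\eta$. For a heavy label, let $s_k=\#(A_k(x)\triangle A_k(y))$ if it is present at both sites, and let $s_k=\infty$ otherwise.

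### S-4.1 A representation of the covariance

Set

$$
q=a/\sqrt b=\sqrt{1-(\alpha+1)^{-2}}.
$$

Mark each label with probability $1-q$, independently of one another and of everything else. Let $\mathcal T$ be the marked set. For a label $k$ and a finite set $B$ of labels, define

$$
\gamma_{k,B}(x)=\beta_k(x)\mathbf 1\{A_k(x)\cap\mathcal T=B\},\qquad u_{k,B}(x)=\gamma_{k,B}(x)\xi(x,\cdot),
$$

both being zero if $k$ is absent. We regard $u_{k,B}(x)$ as an element of $L^2(G_0)$. Its norm is $\gamma_{k,B}(x)\le1$.

If $k$ is present at both $x$ and $y$, then

$$
\sum_B\gamma_{k,B}(x)\gamma_{k,B}(y)=\beta_k(x)\beta_k(y)\mathbf 1\{(A_k(x)\triangle A_k(y))\cap\mathcal T=\emptyset\}.
$$

Suppose the intersection and symmetric difference of the predecessor sets have sizes $m$ and $m'$. Averaging over the marks gives $b^{m+m'/2}q^{m'}=b^ma^{m'}$. By (3.1) and (3.2),

$$
r(x,y)=(1-b)E\sum_{k,B}\langle u_{k,B}(x),u_{k,B}(y)\rangle.
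$$

Consequently, for any sites $z_i$ and absolutely summable coefficients $t_i$,

$$
E\Big(\sum_it_iZ(z_i)\Big)^2=(1-b)E\sum_{k,B}\Big\|\sum_it_iu_{k,B}(z_i)\Big\|^2. \tag{S-4.1}
$$

The interchange of sums is justified by $\sum_{i,j}|t_it_j|\rho(z_i,z_j)<\infty$.

### S-4.2 Counting large jumps

Let $e_j=Z(x_j)-\widehat Z_j$, and apply (S-4.1) to $e_j-e_{j-1}$. By the assumption on the coefficients, the vector indexed by $(k,B)$ has norm at least

$$
|\gamma_{k,B}(x_j)-\gamma_{k,B}(x_{j-1})|-\eta/2.
$$

Let $k$ be heavy for $(x_{j-1},x_j)$. Given the orderings, with probability $1-q^{s_k}$ there is a set $B$ for which $\gamma_{k,B}$ exceeds $\eta$ at one of these sites and vanishes at the other. Hence

$$
E(e_j-e_{j-1})^2\ge\frac{\eta^2}4(1-b)E\sum_{k\text{ heavy}}(1-q^{s_k}).
$$

Now

$$
1-q\ge\frac1{2(\alpha+1)^2}\ge\frac{1-b}{4(\alpha+1)}.
$$

For an integer $m\ge1$, the function $p\mapsto1-(1-p)^m$ is increasing and concave on $[0,1]$, and vanishes at zero. It follows that $1-q^m\ge(1-b^m)/\{4(\alpha+1)\}$. This also holds for $m=0$ and $m=\infty$. We obtain

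$$
E(e_j-e_{j-1})^2\ge\frac{\eta^2}{16(\alpha+1)}(1-b)E\sum_{k\text{ heavy}}(1-b^{s_k}). \tag{S-4.2}
$$

### S-4.3 A truncated pseudometric

Put $\chi_k(x)=\{1-\eta^2/\beta_k(x)^2\}_+$, with value zero for absent labels. Define the pseudometric

$$
\delta_\eta(x,y)=\frac{\alpha+1}2\sum_kE|\chi_k(x)w_k(x)^2-\chi_k(y)w_k(y)^2|.
$$

The amount removed at one site is

$$
(\alpha+1)\sum_kE\big[\{1-\chi_k(x)\}w_k(x)^2\big]
=(1-b)\sum_{i\ge0}\min(b^i,\eta^2)
\le(1-b)\eta\sum_{i\ge0}b^{i/2}\le2\eta.
$$

Lemma 10 therefore gives

$$
\delta_\eta(x,y)\ge\delta(x,y)-2\eta\ge1-\rho(x,y)-2\eta. \tag{S-4.3}
$$

Only heavy labels contribute to $\delta_\eta(x,y)$. Condition on the orderings, fix a heavy label, and omit its subscript. Then

$$
E|w(x)^2-w(y)^2|\le v(1-b^s). \tag{S-4.4}
$$

For $s=\infty$ this follows from $Ew^2\le v$. For finite $s$, use (S-1.1), the bound $EH^2\le v$, and $|X_m^2-Y_l^2|\le1-X_m^2Y_l^2$.

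Assume, by symmetry, that $\beta(x)\ge\beta(y)$. Then

$$
|\chi(x)w(x)^2-\chi(y)w(y)^2|\le|w(x)^2-w(y)^2|+\{\chi(x)-\chi(y)\}w(y)^2.
$$

Since $\chi\beta^2=(\beta^2-\eta^2)_+$, the last term has expectation at most

$$
v\{\chi(x)\beta(x)^2-\chi(y)\beta(y)^2\}\le v\{\beta(x)^2-\beta(y)^2\}\le E|w(x)^2-w(y)^2|.
$$

Using (S-4.4), summing over labels and averaging over the orderings, we find

$$
\delta_\eta(x,y)\le(1-b)E\sum_{k\text{ heavy}}(1-b^{s_k}). \tag{S-4.5}
$$

Finally, (S-4.2), (S-4.5) and the triangle inequality for $\delta_\eta$ give

$$
4\sum_{j=0}^nEe_j^2\ge\sum_{j=1}^nE(e_j-e_{j-1})^2\ge\frac{\eta^2}{16(\alpha+1)}\delta_\eta(x_0,x_n).
$$

Together with (S-4.3), this proves (5.1). ∎

## S-5 Proof of Theorem 6

Fix a real even Schwartz function $\phi$ on $\mathbb R$ whose Fourier transform $\hat\phi(u)=\int\phi(t)e^{-iut}dt$ takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Fix an integer $N\ge\max(1,16\|\phi'\|_1)$, and put $t_m=N^{-1}\phi(m/N)$ for $m\in\mathbb Z$. Then

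$$
\sum_m|t_m-t_{m-1}|\le\|\phi'\|_1/N\le1/16.
$$

The periodic function $\tau(u)=\sum_mt_me^{imu}$ equals $\hat\phi(Nu)$ on $[-\pi,\pi]$. Thus $0\le\tau\le1$, and $\tau(u)=1$ for $|u|\le1/N$. The number $C_0=(1+\sum_m|t_m|)^2$ is an absolute constant.

Let $n=\lceil N\ell W\rceil$ and $h=(y-x)/n$. Define $x_j=x+jh$ for $j\in\mathbb Z$, and $\widehat Z_j=\sum_mt_mZ(x_{j+m})$. Theorem 5 with $\eta=1/8$ yields

$$
\sum_{j=0}^nE\{Z(x_j)-\widehat Z_j\}^2\ge\frac{2^{-14}}{\alpha+1}. \tag{S-5.1}
$$

Each summand is a linear combination of values of $r$. Replacing $r$ by $r_0$ changes it by at most $C_0\|r-r_0\|_\infty$. After replacement, it equals

$$
\int\{1-\tau(\omega'h)\}^2F(d\omega)\le F(\|\omega\|>W),
$$

because $|\omega'h|\le1/N$ whenever $\|\omega\|\le W$.

Since $n+1\le3N\ell W$, (S-5.1) implies (5.2) with $c_0=2^{-14}/(3NC_0)$. ∎

## S-6 Proof of Theorem 8

Constants in this section do not depend on $\alpha$ or $\ell$. We assume $\ell\ge1$ throughout.

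### S-6.1 The lower bound

The Matérn spectral measure satisfies $F(\|\omega\|>W)\le CW^{-2\nu}$. For $\nu>1/2$, take $W=C_1\Lambda^{1/(2\nu-1)}$, with $C_1\ge1$ large enough that

$$
CW^{-2\nu}\le\frac{c_0}{2\Lambda W}.
$$

Theorem 6 then gives $\|r-M_\nu\|_\infty\ge c_0/(2\Lambda W)$ for every model in Definition 7. This is the required lower bound.

### S-6.2 The planar Poisson ordering

Let $\Phi$ be a Poisson process on $\mathbb R^2$ with intensity $\lambda=(\alpha+2)/\pi$. At each site, order its points by increasing distance. Write $\psi(t)$ for the ordering correlation at distance $t$.

**Lemma 11.** *We have $\psi(t)=e^{-t^2/2}J(t)$, where $J$ is locally Lipschitz and*

$$
0\le1-J(t)\le\frac{8t(1+t)}{\alpha+1},\qquad |J'(t)|\le\frac{8(1+t)}{\alpha+1}\ \text{a.e.},\qquad J(t)\ge e^{-8t(1+t)}.
$$

*Proof.* We begin with the point process calculation of GS. Place the sites at $\pm te/2$, where $e$ is a unit vector. Let $B_\pm$ be the open discs centred at these sites with boundaries passing through $z$. The predecessors of a point at $z$ are the points of $\Phi$ in these discs.

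For nonnegative $H$, the Mecke formula (Last and Penrose, 2017) states that

$$
E\sum_{z\in\Phi}H(z,\Phi\setminus\{z\})=\lambda\int EH(z,\Phi)\,dz.
$$

Also, $Eu^{\Phi(B)}=e^{-\lambda(1-u)|B|}$. Thus (3.2) becomes

$$
\psi(t)=\frac2\pi\int\exp\Big\{-\frac2\pi|B_+\cap B_-|-\frac{\alpha+2}{\pi(\alpha+1)}|B_+\triangle B_-|\Big\}dz.
$$

Now

$$
2|B_+\cap B_-|+|B_+\triangle B_-|=|B_+|+|B_-|=\pi(2\|z\|^2+t^2/2).
$$

Writing $S_t(z)=|B_+\triangle B_-|/\pi$, we obtain the factorization with

$$
J(t)=E\exp\{-S_t(\zeta)/(\alpha+1)\},
$$

where $\zeta$ has density $(2/\pi)e^{-2\|z\|^2}$. In particular, $E\|\zeta\|\le1$.

Changing $t$ by $\varepsilon>0$ changes the centre and radius of each disc by at most $\varepsilon/2$. A disc of radius $R$ therefore changes only within an annulus of area at most $4\pi\varepsilon(R+\varepsilon)$. Since $R\le\|z\|+t/2$, the function $t\mapsto S_t(z)$ is locally Lipschitz, with

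$$
|\partial_tS_t(z)|\le8(\|z\|+t/2)\quad\text{a.e.}
$$

Moreover, $S_0=0$, so $ES_t(\zeta)\le8t(1+t)$. These estimates give the first two bounds, and Jensen's inequality gives the third. ∎

### S-6.3 The projected ordering

Let $L$ be a $2\times d$ matrix of independent standard normal variables, independent of everything else. Assign to $x\in\mathbb R^d$ the planar ordering at $Lx/\ell$. Then $\rho(h)=R(\|h\|/\ell)$, where

$$
R(u)=E\psi(uY)=\int_0^\infty\psi(t)p(t/u)\frac{dt}t,\qquad p(t)=t^2e^{-t^2/2}, \tag{S-6.1}
$$

and $Y$ has density $te^{-t^2/2}$ on $(0,\infty)$.

We have $Ee^{-u^2Y^2/2}=(1+u^2)^{-1}$. Lemma 11 also gives $\psi(t)\ge e^{-17}$ for $t\le1$, so $R(u)\ge e^{-17}\Pr(uY\le1)$. Hence

$$
c(1+u)^{-2}\le R(u)\le(1+u^2)^{-1}. \tag{S-6.2}
$$

The ordering thus has range at most $\ell$. Its correlation is continuous and isotropic, and vanishes at infinity.

Let $\mathsf D=u\,d/du$, and put $\Delta(u)=(1+u^2)^{-1}-R(u)$. The function $\Delta$ is given by (S-6.1) with $\psi(t)$ replaced by $e^{-t^2/2}\{1-J(t)\}$, which lies between zero and $Ct/(\alpha+1)$.

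Differentiation under the integral acts only on $p$. Every $\mathsf D^jp$ is $t^2e^{-t^2/2}$ times a polynomial. Therefore, for all $j\ge0$,

$$
|\mathsf D^jR(u)|\le C_j,\qquad |\mathsf D^j\Delta(u)|\le\frac{C_ju}{\alpha+1}.
$$

Define

$$
U(u)=\frac1{R(u)}-(1+u^2)=\frac{(1+u^2)\Delta(u)}{R(u)}.
$$

By (S-6.2), $|\mathsf D^j(1/R)|\le C_j(1+u)^{2j+2}$. The product rule now gives

$$
|\mathsf D^jU(u)|\le\frac{C_ju(1+u)^{2j+4}}{\alpha+1}. \tag{S-6.3}
$$

### S-6.4 The spectrum of the quotient

An exact fit would require the kernel correlation to equal

$$
Q(h):=\frac{M_\nu(h)}{\rho(h)}=M_\nu(h)\Big(1+\frac{\|h\|^2}{\ell^2}\Big)+g(h), \tag{S-6.4}
$$

where $g(h)=M_\nu(h)U(\|h\|/\ell)$.

**Lemma 12.** *The Fourier transform of $g$ satisfies*

$$
|\hat g(\omega)|\le C\Lambda^{-1}(1+\|\omega\|)^{-d-1}.
$$

*Proof.* Use the standard representation $M_\nu(h)=E\exp\{-\|h\|^2/(4T)\}$, with $T\sim Gamma(\nu,1)$. For $\tau>0$,

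$$
|\mathsf D^je^{-\tau u^2}|\le C_je^{-\tau u^2/2}.
$$

Since $T$ has all positive moments, each radial derivative $\mathsf D^jM_\nu$ is bounded and decays faster than every power.

The operator $\mathsf D$ commutes with dilations. Also, a partial derivative of order $j$ of a radial function $g$ is bounded by $C_j\|h\|^{-j}\sum_{i\le j}|\mathsf D^ig|$. Using (S-6.3) and $\ell\ge1$, we conclude that every partial derivative of order $j\le d+2$ satisfies

$$
|\partial^jg(h)|\le C\Lambda^{-1}\|h\|^{1-j}(1+\|h\|)^{-d-2},\qquad h\ne0. \tag{S-6.5}
$$

The case $j=0$ gives $\|g\|_1\le C/\Lambda$, which proves the lemma for $\|\omega\|\le1$.

Let $w=\|\omega\|>1$. Fix a smooth cutoff $\vartheta$ equal to one on the unit ball and zero outside the ball of radius two. By (S-6.5), $\vartheta(wh)g(h)$ has $L^1$ norm at most $C\Lambda^{-1}w^{-d-1}$.

The derivatives of order $d+2$ of $\{1-\vartheta(wh)\}g(h)$ vanish for $\|h\|<1/w$. Elsewhere they are bounded by $C\Lambda^{-1}\|h\|^{-d-1}$, so their $L^1$ norms are at most $Cw/\Lambda$. Integrating by parts $d+2$ times in the direction of $\omega$ bounds the Fourier transform of this piece by $C\Lambda^{-1}w^{-d-1}$ as well. ∎

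Let $\mu_\nu$ be the Matérn spectral density. By (S-6.4), Lemma 12 and Fourier inversion,

$$
Q(h)=\int e^{i\omega'h}S(\omega)\,d\omega,\qquad S=\mu_\nu-\ell^{-2}\nabla^2\mu_\nu+(2\pi)^{-d}\hat g,
$$

where $\nabla^2$ is the Laplacian. The function $S$ is real, even and integrable, and $\int S=Q(0)=1$.

Direct differentiation gives $|\nabla^2\mu_\nu|\le C\mu_\nu$. Thus, for $\ell\ge\ell_0$,

$$
S(\omega)\ge c(1+\|\omega\|)^{-d-2\nu}-C\Lambda^{-1}(1+\|\omega\|)^{-d-1}. \tag{S-6.6}
$$

If $\nu\le1/2$, this is nonnegative after increasing $\ell_0$, because $\Lambda\ge\ell$.

If $\nu>1/2$, it is nonnegative wherever $1+\|\omega\|\le W:=(c\Lambda/C)^{1/(2\nu-1)}$. The negative part of $S$ therefore satisfies

$$
\int S_-\le\frac{C}{\Lambda}\int_{1+\|\omega\|>W}(1+\|\omega\|)^{-d-1}d\omega\le\frac{C'}{\Lambda W}=C''\Lambda^{-2\nu/(2\nu-1)}. \tag{S-6.7}
$$

### S-6.5 Choice of the kernel

Under $G_0$, let $\theta=(\omega,\varphi)$. Give $\omega$ the density $S_+/\int S_+$, and let $\varphi$ be independent and uniform on $(0,2\pi)$. Take

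$$
K(x,\theta)=\cos(\omega'x+\varphi).
$$

This kernel is bounded and infinitely differentiable in $x$, and has variance $1/2$. Its correlation $\kappa$ is the characteristic function of $\omega$.

Since $\int S_+=1+\int S_-$ and $0\le\rho\le1$,

$$
\|r-M_\nu\|_\infty=\|\rho(\kappa-Q)\|_\infty\le\Big\|\frac{S_+}{\int S_+}-S\Big\|_1=2\int S_-.
$$

This is zero when $\nu\le1/2$. When $\nu>1/2$, (S-6.7) gives the upper bound. ∎

## S-7 Proof of Theorem 9

The spectral measure of $r_G$ is standard normal, so $F(\|\omega\|>W)\le2^{d/2}e^{-W^2/4}$. Taking $W=\sqrt{8\log\Lambda}$ in Theorem 6 gives

$$
\mathcal E(r_G;\alpha,\ell)\ge\frac{c_0}{\Lambda\sqrt{8\log\Lambda}}-\frac{2^{d/2}}{\Lambda^2}.
$$

Since $\Lambda\ge\ell_0$, the lower bound follows for sufficiently large $\ell_0$.

For the upper bound, let $d\le2$ and regard $\mathbb R^d$ as a subspace of the plane. Assign to $x$ the ordering of Section S-6.2 at $2x/\ell$. By Lemma 11,

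$$
\rho(h)=e^{-2\|h\|^2/\ell^2}J(2\|h\|/\ell),
$$

so the range is at most $\ell$. Write $r_G/\rho=Q_0+g$, where now

$$
Q_0(h)=e^{-(1/2-2/\ell^2)\|h\|^2},\qquad g(h)=Q_0(h)\Big\{\frac1{J(2\|h\|/\ell)}-1\Big\}.
$$

For $\ell\ge\ell_0$, the three bounds of Lemma 11 show that $g$ is Lipschitz, $g(0)=0$, and

$$
|g(h)|+\|\nabla g(h)\|\le C\Lambda^{-1}e^{-\|h\|^2/4}\quad\text{a.e.} \tag{S-7.1}
$$

Fix a real even Schwartz function $\phi$ on $\mathbb R^d$ with integral one and Fourier transform supported in the unit ball. Let $g_W$ be the convolution of $g$ with $W^d\phi(W\,\cdot)$. By (S-7.1),

$$
\|g_W-g\|_\infty\le\frac C{\Lambda W}.
$$

The spectral density of $g_W$ is real and even, is supported in $\|\omega\|\le W$, and has absolute value at most $C/\Lambda$. For $\ell^2\ge8$, the spectral density of $Q_0$ is at least $(2\pi)^{-d/2}e^{-\|\omega\|^2}$.

Choose $W=\sqrt{(\log\Lambda)/2}$. On $\|\omega\|\le W$, the latter density is at least $c\Lambda^{-1/2}$. Hence $Q_0+g_W$ has a nonnegative spectral density when $\ell_0$ is large enough. It follows that

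$$
\kappa=\frac{Q_0+g_W}{1+g_W(0)}
$$

is the correlation of a cosine kernel, as in Section S-6.5. Since $|\kappa|\le1$ and $g(0)=0$,

$$
\|\kappa\rho-r_G\|_\infty\le\|\kappa-Q_0-g\|_\infty\le|g_W(0)|+\|g_W-g\|_\infty\le\frac{C}{\Lambda\sqrt{\log\Lambda}}.
$$

This proves the upper bound. ∎
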